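# Exact safety from approximate predictive control barrier functions up to a worst-case optimal error threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety filters built on an approximation of a predictive control barrier function (PCBF). Didier and Zeilinger proved input-to-state stability for such a filter, which bounds constraint violations but does not exclude them. We give a filter that evaluates the model only at the current state, satisfies the constraints from the entire safe set, and recovers in finite time from the rest of the domain. Suppose that the barrier and constraint functions are $K$-Lipschitz, the barrier can be decreased by $\delta$ per step down to a sufficient depth, disturbances move the state by at most $d<\delta/K$, and the state increments change by at most $A$ per step, up to a known vector. Then these guarantees hold whenever the uniform approximation error on the region explored by the filter is below

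$$\epsilon^\star=\tfrac12\sum_{i\ge0}\max\{0,\ \delta-Kd-2KAi\}.$$

The previously known tolerance is the first term of this sum. Above $\epsilon^\star$, no filter with a bounded number of model evaluations per step can bound the violation on this class, which allows any dimension and unbounded constraint sets. For Euler-discretised control-affine systems with regular data and a fixed look-ahead time, neither the tolerated error nor the size of the online problems depends on the number $N$ of prediction steps. In contrast, an error of order $1/N$ can stop the original filter from recovering.

## I. INTRODUCTION

A safety filter sits between a controller and a plant and changes the proposed input when the constraints are at risk. The predictive control barrier function (PCBF) of Wabersich and Zeilinger [2] yields a filter that can also steer the plant back after a violation. Its value is defined by an optimal control problem with $N$ steps, which is expensive to solve online. Didier and Zeilinger [1], extending [3], therefore replace it by a regressor and predict one step ahead. Their main theorem states that the safe set is input-to-state stable (ISS) with respect to the approximation error and to disturbances, provided that the domain is robustly invariant.

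This leaves two difficulties. First, ISS permits persistent constraint violations. Second, the error is compared with the decrease achievable in a single step. That decrease is small when a fixed constraint tightening is spread over many steps, so the required accuracy still depends on the horizon. We ask how large the error can be if the constraints must hold exactly.

*Contributions.* We change both the filter and the function that is approximated, and obtain the following results.

1. Under an explicit bound on the error and the disturbances, we replace the ISS estimate of [1] by one that contains no error or disturbance term (Theorem 3). It gives constraint satisfaction from the whole safe set and recovery in finite time. The safe set and the domain can be chosen to contain those of [1] (Theorem 2). Invariance of the domain is not assumed. Instead, the regressor must not be falsely low at nearby points outside the domain.
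2. For Lipschitz data and a barrier that decreases to a sufficient depth, safety holds for every error up to $\epsilon^\star$ (Corollary 1). If the one-step reachable sets are convex and the constraints satisfy a curvature bound, the online problems have the same size as in [1].
3. The value $\epsilon^\star$ is exactly optimal on this class, in the worst case over dimensions, among filters with a bounded number of model evaluations per step (Theorem 4). In dimension three it is optimal within a factor of eight among deterministic filters that evaluate the model only at the current state (Theorem 5). The examples have a half-space as constraint set.
4. For regular sampled control-affine systems with a fixed look-ahead time, the tolerance does not shrink with $N$ (Corollary 3). The filter of [1] does not have this property (Proposition 1).

*Related Work.* The closest guarantee of exact safety is due to He, Shi, van den Boom and De Schutter [4]. They approximate a state-action barrier obtained from a min-max problem with linearly increasing tightening. In our notation, they prove invariance of the safe set when $2\epsilon+Kd\le\delta$ [4, Theorem 2 and Corollary 1]. We use their min-max construction, and the invariance statement in the one-step case of our theorem is essentially theirs. Our tolerance is strictly larger whenever $\delta-Kd>2KA$, and the ratio grows linearly with $N$ for sampled systems. Otherwise, our converse shows that their tolerance is optimal. The robust PCBF of [5] stabilises the safe set under disturbances, but solves the full predictive problem online.

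Several ingredients are known from other settings. Slow sampling protects feedback laws against measurement errors [6], [7], and sample-and-hold stabilisation with inexact optimisers is studied in [8]. Greedy decisions based on approximate values are known to degrade as the time step shrinks [9], and multi-step look-ahead reduces the effect of value errors [10]. Falling back on a stored plan with a shrinking horizon is standard in predictive safety filters [11]. Our lower bounds use the resisting-oracle method of [12]. The new parts are the guarantee at every time step from the whole safe set beyond the one-step tolerance, and the exact threshold.

*Structure.* Sections II and III recall the setting and the result of [1]. Section IV presents the filter and the function to be approximated. Section V contains the closed-loop analysis and the converse results. Section VI treats sampled systems.

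*Notation.* We write $[s]_+=\max\{s,0\}$, componentwise for vectors, and $\binom j2=j(j-1)/2$. The norm $\|\cdot\|$ on the state space is arbitrary, and $\|x\|_{\mathcal S}$ is the distance from $x$ to $\mathcal S$.

## II. PRELIMINARIES

We consider the system

$$x(k+1)=f(x(k),u(k),w(k)),\qquad u(k)\in\mathcal U,\quad w(k)\in\mathcal W, \tag{1}$$

with $x(k)\in\mathbb R^n$. Throughout, $f$ is continuous, $\mathcal U\subset\mathbb R^m$ is compact and non-empty, and $\mathcal W$ is compact with $0\in\mathcal W$. The state constraints are $c_x(x)\le0$ for a continuous vector-valued function $c_x$. We put $c=\max_j[c_x]_j$ and $\mathcal X=\{x\mid c(x)\le0\}$. A trajectory with $w\equiv0$ is called nominal.

**Assumption 1 (Constraint sets).** The sublevel sets of $c$ are compact.

**Definition 1 (Control barrier function [2]).** Let $h$ be continuous, and let $\mathcal S=\{h\le0\}\subset\mathcal D$ be compact and non-empty sets. Then $h$ is a control barrier function (CBF) on $\mathcal D$ if there is a continuous function $\Delta h$, positive on $\mathcal D\setminus\mathcal S$, such that

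$$\min_{u\in\mathcal U}h(f(x,u,0))\le\begin{cases}h(x)-\Delta h(x),&x\in\mathcal D\setminus\mathcal S,\\0,&x\in\mathcal S.\end{cases}$$

We use this definition only when $\mathcal D$ is a sublevel set of $h$, so that minimising successors stay in $\mathcal D$.

## III. PRELIMINARIES ON PREDICTIVE CONTROL BARRIER FUNCTIONS

A PCBF enlarges a known, typically small, terminal safe set.

**Assumption 2 (Terminal CBF).** A continuous function $h_f:\mathbb R^n\to\mathbb R$ is a CBF on $\mathcal D_f=\{h_f\le\gamma_f\}$, where $\gamma_f>0$. Its safe set $\mathcal S_f$ satisfies $\mu:=-\max_{\mathcal S_f}c>0$.

Fix $N\ge2$ and tightenings $0=\Delta_0<\dots<\Delta_{N-1}\le\mu$. The PCBF of [1], [2] is

$$h_{\rm PB}(x)=\min_{u_0,\dots,u_{N-1}\in\mathcal U}\ \alpha_f[h_f(x_N)]_++\sum_{i=0}^{N-1}\big\|[c_x(x_i)+\Delta_i\mathbf 1]_+\big\|_2,$$

where $x_0=x$ and $x_{i+1}=f(x_i,u_i,0)$. Its safe set is $\mathcal S_{\rm PB}=\{h_{\rm PB}=0\}$ and its domain is $\mathcal D_{\rm PB}=\{h_{\rm PB}\le\alpha_f\gamma_f\}$.

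Given a regressor $\hat h$, the filter of [1] applies a proposed input $u_{\rm p}\in\mathcal U$ if $\hat h(f(x,u_{\rm p},0))\le0$. Otherwise it solves

$$\min_{u\in\mathcal U}\|u-u_{\rm p}\|\quad\text{s.t.}\quad\hat h(f(x,u,0))-\hat h(x)\le-c_\Delta\Delta\hat h(x). \tag{2}$$

Here $\Delta\hat h(x)=\hat h(x)-\min_{u\in\mathcal U}\hat h(f(x,u,0))$, and $c_\Delta\in(0,1]$ is set to $1$ when $\Delta\hat h(x)<0$. We quote the main result of [1] for comparison only.

**Theorem 1 ([1, Theorem 5]).** Let Assumptions 1 and 2 hold, let $\alpha_f$ be sufficiently large, and let $|\hat h-h_{\rm PB}|\le\epsilon$ on $\mathcal D_{\rm PB}$. If $\mathcal D_{\rm PB}$ is robustly positively invariant for the closed loop, then $\mathcal S_{\rm PB}$ is ISS with respect to $\epsilon$ and $w$.

The estimate behind this theorem compares $4\epsilon$ with the one-step decrease $c_\Delta\Delta h_{\rm PB}$. Some restriction of this kind is inherent in (2), whichever function is approximated.

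**Proposition 1.** Let $h$ be continuous, let $f(\bar x,\bar u,0)=\bar x$ with $\bar u\in\mathcal U$, and let

$$2\epsilon\ge h(\bar x)-\min_{u\in\mathcal U}h(f(\bar x,u,0)).$$

There is a continuous $\hat h$ with $|\hat h-h|\le\epsilon$ everywhere for which the filter of [1], with $u_{\rm p}\equiv\bar u$ and $w\equiv0$, keeps the state at $\bar x$ forever.

*Proof.* Take $\hat h=\max\{h-\epsilon,\ \min\{h(\bar x)-\epsilon,\ h+\epsilon\}\}$. On $f(\bar x,\mathcal U,0)$ we have $h+\epsilon\ge h(\bar x)-\epsilon$, and hence $\hat h\ge h(\bar x)-\epsilon=\hat h(\bar x)$. Thus $\Delta\hat h(\bar x)=0$. The input $\bar u$ is either accepted directly or is the unique solution of (2). ∎

## IV. EXPLICIT APPROXIMATION OF THE PCBF

### A. Approximate PCBF filter with extrapolation

The filter judges a plan by extrapolating the increments available at the current state over up to $M$ steps. It evaluates the regressor at the end of the extrapolation and the known function $c$ along the way. The approximation error then enters once per plan and does not affect the intermediate constraints.

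Fix an integer $M\ge1$ and a vector $a\in\mathbb R^n$. The vector $a$ represents a known mean acceleration and may be zero. Put $g(x,u)=f(x,u,0)-x$. For a plan $\mathbf v=(v_0,v_1,\dots)$ with entries in $\mathcal U$, define

$$y_j(x,\mathbf v)=x+\sum_{i=0}^{j-1}g(x,v_i)+\binom j2a. \tag{3}$$

Thus $y_0=x$ and $y_1=f(x,v_0,0)$, and the model is evaluated only at $x$.

**Assumption 3 (Uniform decrease).** There are a continuous function $h:\mathbb R^n\to\mathbb R$, a set $\mathcal Z\subseteq\mathbb R^n$, and constants $\gamma\ge0$, $\delta>0$, $\nu\ge M\delta$ such that $c\le h$ on $\mathcal Z$ and

$$\min_{u\in\mathcal U}h(f(x,u,0))\le\max\{h(x)-\delta,\,-\nu\} \tag{4}$$

for all $x\in\mathcal D:=\{x\in\mathcal Z\mid h(x)\le\gamma\}$.

The safe set is $\mathcal S=\{x\in\mathcal Z\mid h(x)\le0\}\subseteq\mathcal X$.

**Assumption 4 (Regularity).**

1. If (1) can reach $x$ from $\mathcal D$ in $i$ steps, $0\le i\le M$, then $y_j(x,\mathbf v)\in\mathcal Z$ for all plans and all $0\le j\le M-i$.
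2. For all $x\in\mathcal Z$, $u,v\in\mathcal U$ and $w\in\mathcal W$,
$$\|f(x,u,w)-f(x,u,0)\|\le d,\qquad\|g(f(x,u,w),v)-g(x,v)-a\|\le A. \tag{5}$$
3. A non-decreasing function $\omega$ with $\omega(0)=0$ satisfies $|h(x)-h(y)|\le\omega(\|x-y\|)$ and $|c(x)-c(y)|\le\omega(\|x-y\|)$ on $\mathcal Z$.

Theorem 2 below derives both assumptions from Assumptions 1 and 2.

**Assumption 5 (Approximation error).** The regressor $\hat h:\mathbb R^n\to\mathbb R$ is continuous, $|\hat h-h|\le\epsilon$ on $\mathcal D$, and $\hat h>\gamma-\epsilon$ on $\mathcal Z\setminus\mathcal D$.

The last condition replaces the invariance hypothesis of Theorem 1. It is automatic if the error bound holds on all of $\mathcal Z$. Assumption 5 implies

$$y\in\mathcal Z,\quad\hat h(y)+\epsilon\le\gamma\quad\Longrightarrow\quad h(y)\le\hat h(y)+\epsilon. \tag{6}$$

Define the prediction allowances $e_j$ and the net decreases $r_j$ by

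$$e_j=\omega\Big(jd+\binom j2A\Big),\qquad r_j=j\delta-e_j-\omega\Big(\binom j2A\Big). \tag{7}$$

A parameter $\rho\ge0$ sets the decrease required per plan, much as $c_\Delta$ does in (2). The *certificate* of $\mathbf v\in\mathcal U^j$ is

$$J_j(x,\mathbf v)=\max\Big\{\hat h(y_j)+\epsilon+e_j+\rho,\ \max_{0<i<j}\big(c(y_i)+e_i\big)\Big\}, \tag{8}$$

where $y_i=y_i(x,\mathbf v)$ and the second entry is absent for $j=1$. For a level $b$, the filtering problem is

$$\min_{\mathbf v\in\mathcal U^j}\|v_0-u_{\rm p}\|\quad\text{s.t.}\quad J_j(x,\mathbf v)\le b. \tag{9}$$

**Algorithm 1.** Initialise $j=0$. At each time $k$, with $x=x(k)$ and $u_{\rm p}=u_{\rm p}(k)$:

1. If $u_{\rm p}\in\mathcal U$ and $\hat h(f(x,u_{\rm p},0))+\epsilon+e_1\le0$, apply $u_{\rm p}$, set $j=0$, and skip steps 2–4.
2. If $j=0$, set $j=M$, store a minimiser $\mathbf v$ of $J_M(x,\cdot)$, and set $b=\max\{0,\ \hat h(x)-\epsilon,\ J_M(x,\mathbf v)\}$.
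3. If (9) is feasible, replace the stored plan by a solution of (9).
4. Apply the first entry of the stored plan, delete that entry, and decrease $j$ by one.

The minimisers exist by continuity and compactness, so the algorithm always returns an input in $\mathcal U$. As in [1], minimisers are understood to be global. The problems have up to $Mm$ variables. The next assumption reduces this number to $m$.

**Assumption 6 (Reduced form).** We have $\omega(s)=Ks$, and $f(x,\mathcal U,0)$ is convex for $x\in\mathcal D$. For every $x\in\mathcal Z$ and every constant plan,

$$c(y_{i+1})-2c(y_i)+c(y_{i-1})\ge-KA,\qquad0<i<M. \tag{10}$$

The convexity condition holds for control-affine systems with convex $\mathcal U$. Condition (10) holds, for example, if $c$ is convex and $a=0$. Curved obstacles are covered in Section VI.

The *reduced form* of Algorithm 1 uses only constant plans and only the first entry of (8). Problem (9) becomes

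$$\min_{u\in\mathcal U}\|u-u_{\rm p}\|\quad\text{s.t.}\quad\hat h\Big(x+jg(x,u)+\binom j2a\Big)\le b-\epsilon-e_j-\rho,$$

which has the same size as (2) for every $M$.

### B. A PCBF with uniform decrease

We use the min-max problem of [4, Eq. (10)], with a terminal function built from $h_f$. Let Assumptions 1 and 2 hold, and choose $\delta,\nu>0$ with $(N-1)\delta+\nu<\mu$. The set $\{x\in\mathcal D_f\mid c(x)+(N-1)\delta\ge-\nu\}$ is compact and disjoint from $\mathcal S_f$. Hence there is $\eta\in(0,\gamma_f/2)$ such that

$$h_f(x)\le2\eta\quad\Longrightarrow\quad c(x)+(N-1)\delta\le-\nu. \tag{11}$$

Let $\chi>0$ be a lower bound for $\Delta h_f$ on $\{\eta\le h_f\le\gamma_f\}$, and let $\bar c=[\max_{\mathcal D_f}c]_+$. Choose

$$\alpha\ge\max\{\delta/\chi,\ (\bar c+N\delta+\nu)/\eta\}, \tag{12}$$

and put $\psi=\alpha(h_f-\eta)-\nu$ and $\gamma=\alpha(\gamma_f-\eta)-\nu>0$. With nominal predictions $x_i$ from $x_0=x$, define

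$$h(x)=\min_{u_0,\dots,u_{N-1}\in\mathcal U}\max\Big\{\max_{0\le i<N}\big(c(x_i)+i\delta\big),\ \psi(x_N)\Big\}. \tag{13}$$

**Theorem 2.** For every $M\le\nu/\delta$ and every $a$, the function (13) satisfies Assumptions 3 and 4 with a compact $\mathcal Z$, with $\mathcal D=\{h\le\gamma\}$, and with suitable $A$, $d$ and $\omega$, where $\omega(s)\to0$ as $s\to0$. If $i\delta\le\Delta_i$ for all $i<N$, then $\mathcal S_{\rm PB}\subseteq\mathcal S$. If also $\gamma\ge\alpha_f\gamma_f$, which holds for large $\alpha$, then $\mathcal D_{\rm PB}\subseteq\mathcal D$.

*Proof.* *1) Terminal step.* We claim that each $z\in\mathcal D_f$ admits $u\in\mathcal U$ with

$$\max\{c(z)+(N-1)\delta,\ \psi(f(z,u,0))\}\le\max\{\psi(z)-\delta,\,-\nu\}. \tag{14}$$

If $h_f(z)\le2\eta$, the first entry on the left is at most $-\nu$ by (11). Otherwise (12) gives $\psi(z)-\delta\ge\bar c+(N-1)\delta$, which bounds that entry.

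For the second entry, let $u$ minimise $h_f(f(z,u,0))$. If $h_f(z)\le\eta$, then $h_f(f(z,u,0))\le\eta$, so the entry is at most $-\nu$. Otherwise $\psi$ decreases by at least $\alpha\chi\ge\delta$.

*2) Decrease.* Let $h(x)\le\gamma$ and take an optimal sequence in (13). Then $\psi(x_N)\le h(x)\le\gamma$, so $x_N\in\mathcal D_f$. At $x_1$, use the shifted sequence followed by the input from (14) for $z=x_N$. Its first $N-1$ terms are $c(x_{i+1})+i\delta\le h(x)-\delta$. Its last two terms are at most $\max\{h(x)-\delta,-\nu\}$ by (14). This proves (4).

*3) Regularity.* The function $h$ is the minimum of a jointly continuous function over a fixed compact set, so it is continuous. The term $i=0$ gives $c\le h$, and therefore $\{h\le\gamma\}$ is compact. Let $\mathcal Z$ consist of the points required in part 1 of Assumption 4, starting from $\{h\le\gamma\}$. This set contains $\{h\le\gamma\}$ and is a finite union of continuous images of compact sets. The quantities $A$, $d$ and $\omega$ exist by compactness.

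*4) Inclusions.* A sequence that is optimal for $h_{\rm PB}(x)$ satisfies $c(x_i)+i\delta\le h_{\rm PB}(x)$ for $i<N$, and $h_f(x_N)\le h_{\rm PB}(x)/\alpha_f$. Inserting it into (13) gives both inclusions. ∎

## V. MAIN THEORETICAL ANALYSIS

### A. Properties of the certificate

In this subsection Assumptions 3–5 hold. The lemmata cover both forms of the algorithm, with Assumption 6 added for the reduced form.

**Lemma 1.** Let $x_0$ be reachable from $\mathcal D$ in at most $M-j$ steps, and let $x_{i+1}=f(x_i,v_i,w_i)$ with $v_i\in\mathcal U$ and $w_i\in\mathcal W$. Then

$$\|x_j-y_j(x_0,\mathbf v)\|\le jd+\binom j2A.$$

For a nominal trajectory the term $jd$ can be omitted.

*Proof.* All states involved lie in $\mathcal Z$. Applying the second bound in (5) at $x_0,\dots,x_{i-1}$ gives $\|g(x_i,v_i)-g(x_0,v_i)-ia\|\le iA$. Moreover, $x_{i+1}-x_i-g(x_i,v_i)$ has norm at most $d$ and vanishes if $w_i=0$. Summing over $i<j$ proves the claim. ∎

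The next lemma shows that a certified plan can be followed under any disturbances.

**Lemma 2.** In the setting of Lemma 1, let $j\ge1$ and $J_j(x_0,\mathbf v)\le b\le\gamma$. Then

$$h(x_j)\le b-\rho,\qquad c(x_i)\le\max\{c(x_0),b\}\quad(0<i<j).$$

*Proof.* By (8), $\hat h(y_j)+\epsilon\le\gamma$. Hence (6) gives

$$h(y_j)+e_j\le b-\rho. \tag{15}$$

By Lemma 1, $h(x_j)\le h(y_j)+e_j$ and $c(x_i)\le c(y_i)+e_i$. For the full certificate, both claims now follow from (15) and (8).

In the reduced form, the sequence $e_i$ has second difference $KA$. By (10), the sequence $c(y_i)+e_i$, $0\le i\le j$, is therefore convex. Its first term is $c(x_0)$. Its last term is at most $b$, by (15) and $c\le h$. Every term is thus at most $\max\{c(x_0),b\}$. ∎

A good certificate exists under the condition

$$r_i\ge0\quad(0<i<M),\qquad2\epsilon+\rho\le r_M. \tag{16}$$

**Lemma 3.** If (16) holds, then $\min_{\mathbf v}J_M(x,\mathbf v)\le[h(x)]_+$ for every $x\in\mathcal D$.

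*Proof.* Put $H=[h(x)]_+\le\gamma$. Applying (4) repeatedly gives a plan $\mathbf v\in\mathcal U^M$ whose nominal trajectory stays in $\mathcal D$ and satisfies

$$h(x_i)\le\max\{h(x)-i\delta,-\nu\}\le H-i\delta,\qquad1\le i\le M.$$

The last inequality uses $\nu\ge M\delta$. The nominal case of Lemma 1 and (7) yield

$$h(y_i)+e_i\le H-r_i.$$

For $0<i<M$ this gives $c(y_i)+e_i\le H$. For $i=M$ it shows that $y_M\in\mathcal D$, and hence

$$\hat h(y_M)+\epsilon+e_M+\rho\le H-r_M+2\epsilon+\rho\le H.$$

In the reduced form, convexity provides $\bar v\in\mathcal U$ with $Mg(x,\bar v)=\sum_{i<M}g(x,v_i)$. The constant plan $\bar v$ has the same end point $y_M$, which is all that its certificate depends on. ∎

### B. Exact safety and finite-time recovery

**Theorem 3.** Let Assumptions 3–5 and condition (16) hold. For every $x(0)\in\mathcal D$, all proposed inputs and all disturbances in $\mathcal W$, system (1) under Algorithm 1 has the following properties.

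1. For all $k\ge0$,
$$c(x(k))\le\big[h(x(0))-\rho\lfloor k/M\rfloor\big]_+. \tag{17}$$
In particular, $x(0)\in\mathcal S$ implies $x(k)\in\mathcal X$ for all $k$. If $\rho>0$, then $x(k)\in\mathcal X$ for all $k\ge M\lceil[h(x(0))]_+/\rho\rceil$.
2. There are times $0=k_0<k_1<\cdots$ with $k_{i+1}-k_i\le M$ such that $x(k_i)\in\mathcal D$ and $h(x(k_i))\le[h(x(0))-i\rho]_+$.
3. Every $u_{\rm p}(k)\in\mathcal U$ with $h(f(x(k),u_{\rm p}(k),0))\le-2\epsilon-\omega(d)$ is applied unchanged.

Under Assumption 6, the same holds for the reduced form.

*Proof.* Let $k_0=0<k_1<\cdots$ be the times at which the algorithm starts with $j=0$. By construction, $k_{i+1}-k_i\le M$. Suppose that $x(k_i)\in\mathcal D$, and put $H_i=[h(x(k_i))]_+$. We show that

$$c(x(k))\le H_i\quad(k_i\le k<k_{i+1}),\qquad h(x(k_{i+1}))\le[H_i-\rho]_+. \tag{18}$$

The first bound holds at $k=k_i$ because $c\le h$.

*1) Direct acceptance.* If step 1 accepts the input at a time $k\in[k_i,k_{i+1})$, then $k_{i+1}=k+1$. By (6), $h(f(x(k),u_{\rm p}(k),0))\le-e_1$. Since $e_1=\omega(d)$, we obtain $h(x(k_{i+1}))\le0$. If this happens at $k=k_i$, then (18) is proved.

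*2) Following a plan.* Otherwise step 2 is executed at time $k_i$. Lemma 3 and Assumption 5 give $b\le H_i\le\gamma$, and $b$ is unchanged until $k_{i+1}$. Every plan stored at a time $k'\in[k_i,k_{i+1})$ has length $k_i+M-k'$ and certificate at most $b$ at $x(k')$. Lemma 2 therefore applies to it.

Let $k_i<k<k_{i+1}$, and let $k'<k$ be the last time before $k$ at which a plan was stored. The inputs applied from $k'$ to $k-1$ form a proper initial part of that plan. Hence $c(x(k))\le\max\{c(x(k')),b\}$, and induction on $k$ gives the first bound in (18).

At time $k_{i+1}-1$, either step 1 accepts the input or a stored plan is completed. In the first case $h(x(k_{i+1}))\le0$. In the second case Lemma 2 gives $h(x(k_{i+1}))\le H_i-\rho$. This proves (18).

*3) Iteration.* The state $x(k_{i+1})$ lies in $\mathcal Z$ by Assumption 4, and thus in $\mathcal D$ by (18). Induction on $i$ proves statement 2. If $k_i\le k<k_{i+1}$, then $k<(i+1)M$, so $\lfloor k/M\rfloor\le i$. Together with (18), this gives (17).

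In statement 3, the nominal successor lies in $\mathcal D$. The regressor is therefore at most $-\epsilon-e_1$ there, and step 1 accepts the input. ∎

For Lipschitz data, the best choice of $M$ is explicit. For $K,A>0$ and $\delta':=\delta-Kd>0$, define

$$\epsilon^\star=\frac12\sum_{i\ge0}[\delta'-2KAi]_+,\qquad M^\star=\Big\lceil\frac{\delta'}{2KA}\Big\rceil.$$

**Corollary 1.** Let Assumptions 3–5 hold with $\omega(s)=Ks$ and $M=M^\star$. If $\epsilon\le\epsilon^\star$, then Theorem 3 applies for every $\rho\in[0,2(\epsilon^\star-\epsilon)]$. Moreover,

$$\epsilon^\star\ge\max\Big\{\frac{\delta'}2,\ \frac{\delta'}4+\frac{\delta'^2}{8KA}\Big\}. \tag{19}$$

*Proof.* By (7),

$$r_j=j\delta'-KAj(j-1)=\sum_{i<j}(\delta'-2KAi). \tag{20}$$

The summands are positive exactly for $i<M^\star$. Hence $r_j>0$ for $1\le j\le M^\star$ and $r_{M^\star}=2\epsilon^\star$, which gives (16).

The first bound in (19) is the term $i=0$. For the second, the trapezoidal rule overestimates the integral of a convex function, so

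$$2\epsilon^\star-\frac{\delta'}2\ge\int_0^\infty[\delta'-2KAs]_+\,ds=\frac{\delta'^2}{4KA}.\qquad∎$$

The case $M=1$ needs no Lipschitz continuity and compares directly with Theorem 1.

**Corollary 2.** Let Assumptions 1 and 2 hold. Choose $\delta=\nu>0$ with $N\delta<\mu$ and $i\delta\le\Delta_i$ for $i<N$, and let $h$ be given by (13) with $\gamma\ge\alpha_f\gamma_f$. Let Assumption 5 hold with $M=1$, and let $0<\rho\le\delta-\omega(d)-2\epsilon$. Then $\mathcal D\supseteq\mathcal D_{\rm PB}$ and $\mathcal S\supseteq\mathcal S_{\rm PB}$ are robustly positively invariant under Algorithm 1. There are class $\mathcal K$ functions $\alpha_1,\alpha_2$ such that, for $x(0)\in\mathcal D$,

$$\alpha_1(\|x(k)\|_{\mathcal S})\le[\alpha_2(\|x(0)\|_{\mathcal S})-k\rho]_+.$$

*Proof.* Theorem 2 and statement 2 of Theorem 3, with $k_i=i$, give $h(x(k))\le[h(x(0))-k\rho]_+$. The function $[h]_+$ is continuous on the compact set $\mathcal D$ and vanishes exactly on $\mathcal S$. It therefore lies between two class $\mathcal K$ functions of $\|x\|_{\mathcal S}$ [1, Lemmata 1 and 2]. ∎

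This is an ISS estimate with zero gain and a finite settling time. The invariance of $\mathcal S$ in this case corresponds to [4, Corollary 1].

**Remark 1.** A regressor trained on $h_{\rm PB}$ can also be used. Suppose that $h_{\rm PB}$ is a CBF on $\mathcal D_{\rm PB}$ with $\Delta h_{\rm PB}\ge\delta$ wherever $h_{\rm PB}\ge\ell_0>0$, and that $\ell:=\ell_0+M\delta\le\alpha_f\gamma_f$. Then $h_{\rm PB}-\ell$ and $c-\ell$ satisfy Assumption 3 with $\nu=M\delta$ and $\gamma=\alpha_f\gamma_f-\ell$. Under the remaining hypotheses of Theorem 3 with $\rho>0$, the violation is at most $\ell$ after finitely many steps.

### C. Optimality of the threshold

A filter with unlimited access to the model could compute $h$ itself. A lower bound must therefore limit this access.

**Definition 2.** A *$Q$-evaluation filter* knows $\hat h$, $c$, $\mathcal U$, $\mathcal W$, $\mathcal Z$, the norm, $a$ and all constants, and it measures the state. At each time it may query up to $Q$ states, chosen adaptively. A query at $x$ returns the map $f(x,\cdot,\cdot)$ and all derivatives of $f$ that exist there. The filter has unlimited memory and computing power, may randomise, and returns an input in $\mathcal U$.

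Algorithm 1 is a $1$-evaluation filter. Fix $\delta,K,A>0$, $0\le d<\delta/K$ and $\epsilon>0$. We call an instance *admissible* if it satisfies Assumptions 3–6 with these constants for all $M$, all $\nu\ge M\delta$ and all $\gamma\ge0$. If $\epsilon\le\epsilon^\star$, Corollary 1 gives safety from $\mathcal S$ on every admissible instance. In the next two theorems the proposed input is $u_{\rm p}\equiv0$.

**Theorem 4.** Let $\epsilon>\epsilon^\star$, $Q\in\mathbb N$, $H>0$ and $\beta\in(0,1)$. There is a finite family of admissible instances, differing only in $f$ and $h$, with a common initial state satisfying $h(x(0))\le-H$, a constant disturbance and a time $\bar k$, such that every $Q$-evaluation filter has

$$\Pr\{c(x(\bar k))\ge H\}\ge1-\beta$$

on some member of the family.

*Proof.* *1) Construction.* Put $\kappa=2KA$. Since $\epsilon>\epsilon^\star$, there is $\zeta>0$ with $\sum_{i\ge0}[\delta'+2\zeta-\kappa i]_+\le2\epsilon$. Define

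$$\varphi(s)=\min\{\delta'+\zeta,\ [\delta'+2\zeta-\kappa s]_+\},\qquad V(s)=\sum_{i\ge0}\varphi(s+i).$$

The function $\varphi$ is non-increasing and $\kappa$-Lipschitz. It equals $\delta'+\zeta$ for $s\le\underline s:=\zeta/\kappa$ and vanishes for $s\ge\bar s:=(\delta'+2\zeta)/\kappa$. On $[0,\infty)$ we have $0\le V\le2\epsilon$, and $V$ has a finite Lipschitz constant $\Lambda>0$ there.

Let $\bar k=\lceil2(H+\epsilon)/\zeta\rceil$. The state is $(p,z)\in\mathbb R^q\times\mathbb R$, with $q$ chosen below and norm $(\Lambda\|p\|_1+|z|)/K$. Put

$$\mathcal U=\{u\in\mathbb R^q\mid u\ge0,\ \|u\|_1\le1\},\qquad\mathcal W=[-Kd,Kd],\qquad\mathcal Z=\{(p,z)\mid p\ge0\}.$$

For $l=1,\dots,q$, let $s_l(p)=\max\{p_l,\ \|p\|_1-\bar k\}$. Instance $l$ is

$$p^+=p+u,\qquad z^+=z+\varphi(s_l(p))-\delta+w,$$

with $c=z$, $h=z+V(s_l(p))$ and $\hat h=z+\epsilon$.

*2) Admissibility.* The set $\mathcal Z$ is invariant, and $s_l\ge0$ on it. Hence $c\le h$ and $|\hat h-h|\le\epsilon$ on $\mathcal Z$, and both $c$ and $h$ are $K$-Lipschitz there.

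Applying the $l$-th unit vector increases $s_l$ by exactly one. Since $V(s)=\varphi(s)+V(s+1)$, this input decreases $h$ by exactly $\delta$ when $w=0$. Thus (4) holds.

Every input increases $s_l$ by a number in $[0,1]$. In one step, $g(\cdot,v)$ therefore changes by a vector $(0,t)$ with $t\in[-\kappa,0]$. Hence (5) holds with $a=(0,-\kappa/2)$. The extrapolations (3) stay in $\mathcal Z$, the one-step reachable sets are convex, and (10) holds with equality.

*3) Reference run.* Let the reference system have $\|p\|_1-\bar k$ in place of $s_l(p)$. Fix the random seed of the filter. Run the filter on the reference system from $x(0)=(0,-H-2\epsilon)$ with $w\equiv Kd$. This initial state has $h(x(0))\le-H$ in every instance.

For $k\le\bar k$ we have $\|p(k)\|_1\le\bar k$. Each step therefore increases $z$ by $\delta'+\zeta-\delta+Kd=\zeta$, and $z(\bar k)\ge H$.

*4) Indistinguishability.* Instance $l$ and the reference system coincide near a state $(p,z)$ if $p_l<\underline s$ or $\|p\|_1>\bar k+\bar s$. At any state in $\mathbb R^{q+1}$, both conditions fail for at most $(\bar k+\bar s)/\underline s$ indices $l$.

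Before time $\bar k$, the reference run visits or queries at most $(Q+1)\bar k$ states. Hence, for all but at most

$$n_0=(Q+1)\bar k(\bar k+\bar s)/\underline s$$

indices, all answers and transitions on instance $l$ agree with the reference run. For these indices, $z(\bar k)\ge H$.

Choose $q\ge n_0/\beta$. Averaging over the seed and over $l$ gives an index that is exceptional with probability at most $n_0/q\le\beta$. ∎

**Remark 2.** On $\mathcal Z$, the function $h$ in this proof is a value function of the form (13), with $\psi=z+N\delta$ and any $N\ge\bar s$. Indeed, along a nominal trajectory, $z_i+i\delta=z_0+\sum_{t<i}\varphi(s_l(p(t)))$ is non-decreasing in $i$. Its last value is minimised by repeating the $l$-th unit vector, which gives $z_0+V(s_l(p(0)))$.

The dimension in Theorem 4 depends on $Q$, $H$, $\beta$ and the fixed constants. The order of the threshold is already forced in dimension three, as proved in the Appendix.

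**Theorem 5.** Let $\epsilon>8\epsilon^\star$ and $H>0$. Consider a deterministic filter as in Definition 2 whose only access to the model is the map $f(x(k),\cdot,\cdot)$ at the current state. There are an admissible instance with $n=3$, $m=1$ and $a=0$, an initial state with $h(x(0))\le-H$, and a constant disturbance such that $c(x(k))\ge H$ for some $k$.

## VI. EXAMPLE: SAMPLED SYSTEMS

Fix a look-ahead time $T>0$. For large $N$, let $\tau=T/N$ and $f(x,u,w)=x+\tau F(x,u,w)$. We impose the following conditions globally, with data independent of $N$.

- The vector field satisfies $\|F\|\le\bar F$ and $\|F(x,u,w)-F(x,u,0)\|\le\bar d$, and $F(\cdot,u,0)$ is $L$-Lipschitz, where $L,\bar F>0$.
- The set $F(x,\mathcal U,0)$ is convex, as it is for control-affine systems with convex $\mathcal U$.
- The function $c$ satisfies Assumption 1, is $K_c$-Lipschitz, and obeys $c(y+v)-2c(y)+c(y-v)\ge-C\|v\|^2$. The last property holds for finite maxima of functions with Lipschitz gradients, and so allows smooth obstacles.
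- The function $h_f$ is $K_f$-Lipschitz and satisfies Assumption 2, with $\Delta h_f/\tau$ independent of $N$.

Choose a tightening rate $\lambda>0$ with $2\lambda T<\mu$, and put $\delta=\lambda\tau$ and $\nu=\lambda T$. Choose $\eta\in(0,\gamma_f/2)$ such that $c\le-2\lambda T$ on $\{h_f\le2\eta\}$. Then (11) holds for every $N$. Since $\chi$ can be taken proportional to $\tau$, a single $\alpha$ satisfies (12) for every $N$. Define

$$K=e^{LT}\max\{K_c,\alpha K_f\},\qquad A_0=\max\{L\bar F,\ C\bar F^2/K\},\qquad\lambda'=\lambda-K\bar d.$$

**Corollary 3.** Suppose that $\lambda'>0$, and put $\theta=\min\{T,\lambda'/(2KA_0)\}$ and $M=\lceil\theta/\tau\rceil$. Let $\hat h$ approximate (13) as in Assumption 5, with

$$\epsilon<\theta\lambda'/4. \tag{21}$$

Then Theorem 3 holds for the reduced form with $a=0$ and $\rho=\theta\lambda'/2-2\epsilon$. The bound (21) does not depend on $N$, and each online problem has $m$ variables.

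*Proof.* We have $M\le N$, so $M\delta\le\nu$ and Theorem 2 applies. For fixed inputs, the predictions in (13) are Lipschitz in $x$ with constant at most $(1+\tau L)^N\le e^{LT}$. Hence $h$ and $c$ are $K$-Lipschitz.

The bounds (5) hold with $d=\tau\bar d$ and $A=\tau^2A_0$. The second difference in (10) is at least $-C\tau^2\bar F^2\ge-KA$, so Assumption 6 holds.

For $1\le j\le M$ we have $(j-1)\tau<\theta$. Thus (20) gives

$$r_j=j\tau\big(\lambda'-KA_0(j-1)\tau\big)\ge j\tau\lambda'/2.$$

Since $M\tau\ge\theta$, condition (16) follows. ∎

The amount of training data need not grow with $N$ either. The set $\mathcal Z$ from Theorem 2 lies within distance $T\bar F$ of the fixed compact set $\{c\le\gamma\}$. For $\epsilon>0$ and an $\epsilon/(2K)$-net $\{\xi_i\}$ of this neighbourhood, the regressor $\hat h(x)=\min_i\{h(\xi_i)+K\|x-\xi_i\|\}$ has error at most $\epsilon$ on $\mathcal Z$.

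For comparison, the condition of [4] reads $\epsilon\le\lambda'T/(2N)$ here. By Proposition 1, an error of $K\bar FT/(2N)$ can hold the filter of [1] at any given equilibrium, including one in $\mathcal D\setminus\mathcal X$. For large $N$, that regressor satisfies (21), so Algorithm 1 recovers from the same state in finite time.

## VII. CONCLUSION

We replaced the ISS guarantee of [1] by exact constraint satisfaction and finite-time recovery, using a modified filter that still evaluates the model only at the current state. On the Lipschitz class considered, the violation from the safe set is zero for errors up to $\epsilon^\star$. For larger errors, no filter with a bounded number of model evaluations per step can bound it over the class.

The independence of $N$ concerns a fixed look-ahead time, since $K$ may grow exponentially with $T$. The exact threshold in a fixed dimension, or for compact constraint sets, remains open.

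## APPENDIX

*Proof of Theorem 5.* By (19), $\delta'+2\delta'^2/(KA)\le16\epsilon^\star<2\epsilon$. We can therefore choose $\zeta>0$ such that $\delta''=\delta'+\zeta$ and $R=2\delta''/(KA)$ satisfy $\delta''(R+1)\le2\epsilon$. Put

$$\varphi(s)=[\delta''-KA|s|/2]_+,\qquad\bar k=\lceil2(H+\epsilon)/\zeta\rceil,\qquad\Lambda=KA(\bar k+4R+2).$$

The state is $(t,p,z)\in\mathcal Z=\mathbb R^3$, with norm $(\Lambda|t|+\Lambda|p|+|z|)/K$. Let $\mathcal U=[-1,1]$, $\mathcal W=[-Kd,Kd]$, $c=z$ and $\hat h=z+\epsilon$. Let $\pi:\mathbb R\to\mathbb R$ be $1$-Lipschitz and constant on each of $(-\infty,0]$ and $[\bar k,\infty)$. Consider

$$t^+=t+1,\qquad p^+=p+u,\qquad z^+=z+\varphi(p-\pi(t))-\delta+w. \tag{22}$$

Define

$$D_\pm(i)=i\pm(p-\pi(t+i)),\qquad V_\pm(t,p)=\sum_{i\ge0}\varphi(D_\pm(i)),\qquad h=z+\min\{V_+,V_-\}.$$

*1) Lipschitz continuity.* Each sum has at most $2R+1$ non-zero terms with $t+i\le0$, at most $2R+1$ with $t+i\ge\bar k$, and at most $\bar k$ others. Each term is $(KA/2)$-Lipschitz with respect to $|t|+|p|$. When two points are compared, at most $2(\bar k+4R+2)$ terms differ. Hence $V_\pm$ is $\Lambda$-Lipschitz, and $h$ and $c$ are $K$-Lipschitz.

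*2) Error bound.* Both sequences $D_\pm$ are non-decreasing, and $D_+(i)+D_-(i)=2i$. One of them is therefore at least $R$ for all $i\ge\lceil R\rceil$. Since $\varphi$ vanishes on $[R,\infty)$, we obtain $0\le\min\{V_+,V_-\}\le\delta''\lceil R\rceil\le2\epsilon$. Thus $c\le h$ and $|\hat h-h|\le\epsilon$.

*3) Remaining assumptions.* The identity $V_\pm(t,p)=\varphi(p-\pi(t))+V_\pm(t+1,p\pm1)$ shows that one of the inputs $\pm1$ decreases $h$ by at least $\delta$ when $w=0$. The quantity $p-\pi(t)$ changes by at most $2$ per step, so (5) holds with $a=0$. The system is affine in $u$ and $c$ is linear, so Assumption 6 holds. The instance is admissible for every such $\pi$.

*4) Choice of $\pi$.* None of the data known in advance to the filter depends on $\pi$. Run the filter from $(0,0,-H-2\epsilon)$, with $w\equiv Kd$, on system (22) with $\varphi$ replaced by the constant $\delta''$. Then $z$ increases by $\zeta$ per step.

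Let $\pi$ interpolate the resulting values $p(0),\dots,p(\bar k)$ linearly, extended by constants. At every state visited up to time $\bar k$ we have $p=\pi(t)$, so both systems have the same map $f(x,\cdot,\cdot)$ there. The filter therefore produces the same trajectory on (22). This trajectory has $h(x(0))\le-H$ and $c(x(\bar k))\ge H$. ∎
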